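# One Supermartingale for Multi-Objective Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the $\tilde O(d\sqrt T)$ Pareto regret bound of Lu et al. [2019] for their algorithm MOGLB-UCB, where $d$ is the dimension of the arms and $T$ is the time horizon. We keep their algorithm, their constants, and their assumptions: bounded arms, coefficients and rewards, and Lipschitz link functions whose slope is bounded away from zero. The proof rests on one observation. The exponential of the suitably scaled squared estimation error, divided by the determinant of the design matrix, is a supermartingale. This is checked within a single round, without surrogate losses, online regret bounds, or self-normalized concentration inequalities. It yields a smaller confidence radius than the original one. We also supply an argument for the first round, to which the original per-round estimate does not apply.

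## 1 Introduction

In multi-objective bandits, each pull of an arm returns a vector of rewards, and the learner is charged for the distance of that arm from the Pareto front [Drugan and Nowé, 2013]. Lu et al. [2019] studied the case where arms are vectors in $\mathbb R^d$ and each of the $m$ objectives follows a generalized linear model (GLM). Their algorithm, MOGLB-UCB, estimates the coefficients by an online Newton step and plays a random arm whose vector of upper confidence bounds is not dominated. Their main theorem gives a Pareto regret of $\tilde O(d\sqrt T)$ with high probability, for bounded arms, coefficients and rewards and Lipschitz links with slope at least $\kappa>0$.

Most of the work lies in showing that the confidence ellipsoids contain the true coefficients. The original argument has four lemmas. They concern the strong convexity of a surrogate loss, the minimizer of its expectation, a mirror descent inequality, and a martingale tail bound. The error recursion is summed over time, and the resulting sums are controlled by a self-normalized inequality [Abbasi-Yadkori et al., 2012] and a log-determinant lemma [Hazan et al., 2007].

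We replace all of this by one statement. Let $\hat\theta_t$ be the estimate of a coefficient vector $\theta$, let $Z_t$ be the design matrix, and let $C$ bound the prediction residuals. Then

$$
\frac{1}{\det Z_t}\exp\Big(\frac{\kappa}{2C^2}\,\|\hat\theta_t-\theta\|_{Z_t}^2\Big)
$$

is a supermartingale. Indeed, over one round its conditional expectation is multiplied by at most a product of two factors of the form $(1-z)e^z$, and each is at most one. The maximal inequality then gives the ellipsoid directly.

The regret bound follows by the usual optimism argument, which we give in full. One point there needs an addition. MOGLB-UCB draws its first arm from the whole arm set, so optimism says nothing about that round. We show that the stated constant holds nevertheless.

## 2 Related Work

In this section, we place our argument among earlier analyses and identify the ideas it borrows.

### 2.1 Generalized Linear Bandits

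Filippi et al. [2010] analyzed generalized linear bandits with a batch estimator. Zhang et al. [2016] used an online Newton step for the logit model. Jun et al. [2017] treated general links by bounding the regret of an online learner and converting that bound into a confidence set. Lu et al. [2019] follow these two works, and Xue et al. [2023] use a similar summed recursion for heavy-tailed rewards. Zhang et al. [2025] analyze a different one-pass estimator through mix losses. Under self-concordance they obtain a better dependence on $\kappa$, which we do not pursue.

### 2.2 Exponential Supermartingales

For linear least squares, the method of mixtures produces a supermartingale of the shape "exponential of a quadratic form over the square root of a determinant" [de la Peña et al., 2009; Abbasi-Yadkori et al., 2011]. Our process is modeled on that shape. It concerns a projected nonlinear estimator, however, and we obtain it without integration.

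The closest earlier argument we know is that of Chen et al. [2026, Section 5]. Following Rakhlin and Sridharan [2017], they avoid mixtures in the linear case by combining a deterministic regret bound with an exponential supermartingale of fixed rate. We also use a fixed rate. We choose it so that the determinant pays for the Newton step within each round, and so no separate regret bound is needed.

The individual ingredients are classical. Weighted squared errors serve as Lyapunov functions in Lai and Wei [1982] and Hazan et al. [2007]. Using the monotonicity of the link in place of a loss function goes back at least to Filippi et al. [2010]. Our quadratic bound on the exponential is the one behind the Freedman-type inequality of Beygelzimer et al. [2011].

### 2.3 Multi-Objective Bandits

Pareto regret is due to Drugan and Nowé [2013]. The step that bounds a Pareto gap by a confidence width is taken from Lu et al. [2019]. The summation of the widths is the standard argument of Dani et al. [2008] and Abbasi-Yadkori et al. [2011]. We reprove both.

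## 3 Multi-Objective Generalized Linear Bandits

We recall the model and the algorithm of Lu et al. [2019], and then state the guarantees.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathcal B_D=\{x:\|x\|\le D\}$. For a positive definite matrix $A$, let $\|x\|_A=\sqrt{x^\top Ax}$, and let $\Pi^A_{\mathcal B_D}[z]$ be the point of $\mathcal B_D$ nearest to $z$ in this norm. Superscripts index the components of a vector, and logarithms are natural.

### 3.2 Learning Model

**Problem Formulation.** In round $t$, the learner picks $x_t$ from an arm set $\mathcal X\subset\mathbb R^d$ and observes $y_t\in\mathbb R^m$. Let $\mathbb E_t$ denote expectation given $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$. The only property of the GLM that we use is

$$
\mathbb E_t[y_t^i]=\mu_i(\theta_i^\top x_t),\qquad i\in[m],
$$

where the links $\mu_i$ are known and the coefficients $\theta_i$ are not. The following assumptions are in force throughout.

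**Assumption 1.** $\|\theta_i\|\le D$ for all $i\in[m]$.

**Assumption 2.** $\|x\|\le1$ for all $x\in\mathcal X$.

**Assumption 3.** On $[-D,D]$, each $\mu_i$ is $L$-Lipschitz and satisfies $|\mu_i|\le U$. On $(-D,D)$, it is continuously differentiable with $\mu_i'\ge\kappa>0$.

**Assumption 4.** In every round, $|y_t^i|\le R$ almost surely for all $i\in[m]$.

We put $C=R+U$ and fix $\delta\in(0,1)$.

**Performance Metric.** Let $\mu_x=(\mu_1(\theta_1^\top x),\dots,\mu_m(\theta_m^\top x))$ be the mean reward of arm $x$.

**Definition 1 (Pareto order).** For $u,v\in\mathbb R^m$, we write $v\prec u$ if $v^i\le u^i$ for all $i$ and $v\ne u$.

**Definition 2 (Pareto gap and regret).** With $\epsilon$ added to every component, let

$$
\Delta x=\inf\{\epsilon\ge0:\ \mu_x+\epsilon\nprec\mu_{x'}\ \text{ for all }x'\in\mathcal X\},
\qquad
PR(T)=\sum_{t=1}^T\Delta x_t .
$$

### 3.3 Algorithm

MOGLB-UCB takes $\lambda\ge\max(1,\kappa/2)$ and starts from $Z_1=\lambda I_d$, $\hat\theta_{1,i}=0$ and $\mathcal O_1=\mathcal X$. In round $t$, it draws $x_t$ uniformly from $\mathcal O_t$, observes $y_t$, and updates

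$$
Z_{t+1}=Z_t+\frac\kappa2x_tx_t^\top,
\qquad
\hat\theta_{t+1,i}=\Pi^{Z_{t+1}}_{\mathcal B_D}\Big[\hat\theta_{t,i}-\big(\mu_i(\hat\theta_{t,i}^\top x_t)-y_t^i\big)Z_{t+1}^{-1}x_t\Big].
\tag{1}
$$

It then computes the upper confidence bounds and their Pareto front:

$$
\hat\mu^i_{t+1,x}=\hat\theta_{t+1,i}^\top x+\sqrt{\gamma_{t+1}}\,\|x\|_{Z_{t+1}^{-1}},
\qquad
\mathcal O_{t+1}=\{x\in\mathcal X:\ \hat\mu_{t+1,x}\nprec\hat\mu_{t+1,x'}\ \text{ for all }x'\in\mathcal X\}.
\tag{2}
$$

The radius is the nondecreasing sequence

$$
\gamma_{t+1}=\frac{16C^2}{\kappa}\log\Big(\frac m\delta\sqrt{1+4D^2t}\Big)+\lambda D^2+\frac{2C^2}{\kappa}\log\frac{\det Z_{t+1}}{\det Z_1}+\frac\kappa2,\qquad t\ge0.
\tag{3}
$$

As in the original paper, the draw from $\mathcal O_t$ is taken to be well defined, as it is for finite $\mathcal X$. Our proof uses only that $x_t\in\mathcal O_t$.

### 3.4 Theoretical Guarantees

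We begin with the confidence ellipsoids.

**Theorem 1.** *Under Assumptions 1–4, with probability at least $1-\delta$, for all $i\in[m]$ and all $t\ge1$,*

$$
\|\hat\theta_{t,i}-\theta_i\|_{Z_t}^2\le\beta_t:=\lambda D^2+\frac{2C^2}{\kappa}\log\Big(\frac m\delta\cdot\frac{\det Z_t}{\det Z_1}\Big).
\tag{4}
$$

A term-by-term comparison with (3) shows that $\beta_t\le\gamma_t$. Hence this contains Theorem 1 of Lu et al. [2019]. Next comes their main theorem, with the same constants.

**Theorem 2.** *Under Assumptions 1–4, with probability at least $1-\delta$, MOGLB-UCB satisfies, for all $T\ge1$,*

$$
PR(T)\le4L\sqrt{\frac{dT}{\kappa}\log\Big(1+\frac{\kappa T}{2\lambda d}\Big)\gamma_{T+1}} .
$$

**Remark.** By (10) below, $\gamma_{T+1}=O(d\log T)$ when $m,\delta,\lambda$ and the constants in the assumptions are fixed. The bound is therefore $\tilde O(d\sqrt T)$. The proof needs only that $\gamma_t$ is nondecreasing and at least $\beta_t$. Theorem 2 thus remains true if $\gamma_t$ is replaced by $\beta_t$ in both the algorithm and the bound.

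## 4 Analysis

In this section, we prove both theorems. Besides Cauchy–Schwarz and AM–GM, we use three textbook facts.

- **Projection.** If $\theta\in\mathcal B_D$, then $\|\Pi^A_{\mathcal B_D}[z]-\theta\|_A\le\|z-\theta\|_A$.
- **Rank-one update.** For positive definite $A$ and real $c$, $\det(A+cxx^\top)=(1+c\|x\|^2_{A^{-1}})\det A$.
- **Maximal inequality** [Ville, 1939]. If $(M_t)_{t\ge1}$ is a nonnegative supermartingale and $M_1>0$ is constant, then $\Pr(\exists t:M_t\ge aM_1)\le1/a$ for every $a>0$.

### 4.1 Proof of Theorem 1

Fix an objective $i$ and drop it from the notation. Let $V_t=\|\hat\theta_t-\theta\|_{Z_t}^2$.

**Lemma 1.** *The process $M_t=\exp\big(\frac{\kappa}{2C^2}V_t\big)\big/\det Z_t$ satisfies $\mathbb E_t[M_{t+1}]\le M_t$.*

*Proof.* Define

$$
r=\frac{\mu(\hat\theta_t^\top x_t)-y_t}{C},\qquad
v=\frac\kappa C(\hat\theta_t-\theta)^\top x_t,\qquad
q=\frac\kappa2\|x_t\|^2_{Z_{t+1}^{-1}} .
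$$

Then $|r|\le1$, and $v$ and $q$ are known before $y_t$ is drawn. Dropping the projection in (1) and expanding the square gives

$$
V_{t+1}\le\big\|\hat\theta_t-\theta-Cr\,Z_{t+1}^{-1}x_t\big\|^2_{Z_{t+1}}
=V_t+\frac{2C^2}{\kappa}\Big(\frac{v^2}4-vr+qr^2\Big).
$$

Since $Z_t=Z_{t+1}-\frac\kappa2x_tx_t^\top$, we have $\det Z_t=(1-q)\det Z_{t+1}$. Together with $r^2\le1$, this yields

$$
M_{t+1}\le M_t\,(1-q)e^{q}\,e^{v^2/4}\,e^{-vr}.
\tag{5}
$$

Both $\hat\theta_t^\top x_t$ and $\theta^\top x_t$ lie in $[-D,D]$, where $\mu$ has slope at least $\kappa$. Hence

$$
v\,\mathbb E_t[r]=\frac vC\big(\mu(\hat\theta_t^\top x_t)-\mu(\theta^\top x_t)\big)\ge v^2 .
\tag{6}
$$

Because $|r|\le1$, (6) also forces $|v|\le1$. For $|z|\le1$, the exponential series gives $e^z\le1+z+(e-2)z^2\le1+z+\frac34z^2$. Therefore

$$
\mathbb E_t[e^{-vr}]\le1-v^2+\frac34v^2=1-\frac{v^2}4 .
$$

Substituting into (5) and using $(1-z)e^z\le1$ twice, we obtain

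$$
\mathbb E_t[M_{t+1}]\le M_t\cdot(1-q)e^q\cdot\Big(1-\frac{v^2}4\Big)e^{v^2/4}\le M_t .\qquad\square
$$

By the maximal inequality, with probability at least $1-\delta/m$ we have $M_t\le(m/\delta)M_1$ for all $t$. Taking logarithms and using $V_1=\lambda\|\theta\|^2\le\lambda D^2$ turns this into $V_t\le\beta_t$. A union bound over the $m$ objectives proves Theorem 1. $\square$

### 4.2 Proof of Theorem 2

We work on the event of Theorem 1. Fix $T$ and put

$$
p_t=\frac\kappa2\|x_t\|^2_{Z_t^{-1}},\qquad\Lambda=d\log\Big(1+\frac{\kappa T}{2\lambda d}\Big).
$$

Since $Z_t\succeq\lambda I_d$ and $\lambda\ge\kappa/2$, we have $p_t\in[0,1]$.

We bound the gaps through the following criterion, valid for any $w\ge0$:

$$
\text{if every }x\in\mathcal X\text{ has some }j\in[m]\text{ with }\theta_j^\top(x-x_t)\le w,\quad\text{then }\Delta x_t\le Lw .
\tag{7}
$$

Indeed, $\mu_j$ is increasing and $L$-Lipschitz, so $\mu^j_{x_t}+\epsilon>\mu^j_x$ for every $\epsilon>Lw$. Thus no $\mu_x$ dominates $\mu_{x_t}+\epsilon$.

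**Rounds $2\le t\le T$.** Let $x\in\mathcal X$. As $x_t\in\mathcal O_t$, some objective $j$ has $\hat\mu^j_{t,x}\le\hat\mu^j_{t,x_t}$. By (2), (4) and Cauchy–Schwarz,

$$
\theta_j^\top x\le\hat\mu^j_{t,x}\le\hat\mu^j_{t,x_t}\le\theta_j^\top x_t+2\sqrt{\gamma_t}\,\|x_t\|_{Z_t^{-1}} .
$$

So (7) and $\gamma_t\le\gamma_{T+1}$ give

$$
(\Delta x_t)^2\le\frac{8L^2\gamma_{T+1}}\kappa\,p_t .
\tag{8}
$$

**Round 1.** Here (7) applies with $w=D(1+\|x_1\|)$. We have $D^2\le\gamma_{T+1}/\lambda$. Also $(1+s)^2\le4s^2+\frac43$ for all $s$, since the difference is $3(s-\frac13)^2$. Hence

$$
(\Delta x_1)^2\le\frac{L^2\gamma_{T+1}}\lambda\Big(4\|x_1\|^2+\frac43\Big)=\frac{8L^2\gamma_{T+1}}\kappa\Big(p_1+\frac\kappa{6\lambda}\Big).
\tag{9}
$$

**Summation.** The rank-one update gives $\det Z_{t+1}=(1+p_t)\det Z_t$. The eigenvalues of $Z_{T+1}/\lambda$ sum to at most $d+\kappa T/(2\lambda)$, so AM–GM gives

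$$
\sum_{t=1}^T\log(1+p_t)=\log\frac{\det Z_{T+1}}{\det Z_1}\le\Lambda .
\tag{10}
$$

By concavity, $\log(1+p)\ge p\log2\ge\frac23p$ on $[0,1]$. Applying this to each $p_t$ and to $\kappa/(2\lambda d)$, we get

$$
\sum_{t=1}^Tp_t\le\frac32\Lambda,
\qquad
\frac\kappa{6\lambda}\le\frac d2\log\Big(1+\frac\kappa{2\lambda d}\Big)\le\frac12\Lambda .
$$

Adding (8) and (9) therefore gives $\sum_{t=1}^T(\Delta x_t)^2\le16L^2\gamma_{T+1}\Lambda/\kappa$. By Cauchy–Schwarz,

$$
PR(T)\le\sqrt{T\sum_{t=1}^T(\Delta x_t)^2}\le4L\sqrt{\frac{T\Lambda\,\gamma_{T+1}}\kappa},
$$

which is Theorem 2. $\square$

**Remark.** Lu et al. [2019] apply (8) to $t=1$ as well, where it can fail. Take $d=m=1$, $\mathcal X=\{0,1\}$, $\theta_1=D>0$ and the logistic link. With probability $1/2$ the first arm is $0$, and then $p_1=0<\Delta x_1$. Inequality (9) closes this gap without changing the theorem.

## 5 Conclusion

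Under the assumptions of Lu et al. [2019], we have derived the confidence ellipsoids of MOGLB-UCB from a one-round supermartingale computation, and from them the original Pareto regret bound with its original constants. The argument uses only the conditional means and the boundedness of the rewards, and it permits a smaller radius. It would be interesting to find an equally short potential argument for the curvature-adaptive estimator of Zhang et al. [2025].
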